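# Sequential prediction of stationary time series under arbitrary averaging of the errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Universal predictors of stationary ergodic time series are known to be optimal when their squared errors are averaged with equal weights. We treat arbitrary weights. To each averaging scheme and each convex moment condition we attach a number $\delta$, defined by a maximal inequality on the integers. A single partitioning estimate, which is told neither the scheme nor the moment condition, has asymptotic mean squared distance at most $4\delta$ from the Bayes predictor, almost surely. No strategy can guarantee less than $\delta$, and no strategy that is not told the scheme can lower the factor 4. It follows that the weighted loss can be made to converge to the Bayes loss if and only if the weights satisfy the pointwise ergodic theorem. When errors are counted only at the primes, or only at the squares, every moment of order $p>2$ suffices for universal prediction, but finite variance does not.

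## 1 Introduction

A forecaster seldom decides how the forecasts will be judged. They may be checked on a sparse set of dates, or recent errors may count for more than old ones. A guarantee for the plain time average does not cover such evaluations, since it allows gross errors on any set of times of density zero. In this paper we determine which evaluations a predictor can pass without knowing the law of the process.

Let $\{Y_t\}_{-\infty}^{\infty}$ be a real valued stationary process with $\mathbf EY_0^2<\infty$, and write $Y_s^t=(Y_s,\dots,Y_t)$. A *strategy* is a sequence $f=\{f_t\}_{t\ge1}$ of measurable functions, where $f_t(Y_1^{t-1})$ is the forecast of $Y_t$. The Bayes predictor and its loss are

$$m_t=\mathbf E\{Y_t|Y_{-\infty}^{t-1}\},\qquad L^*=\mathbf E(Y_0-m_0)^2 .$$

For ergodic processes, $L^*$ is an asymptotic lower bound for the average squared error of every strategy (Algoet [3]). The main theorem of Györfi and Lugosi [10, Theorem 1] states that a mixture of partitioning estimates attains this bound almost surely for all bounded ergodic processes. Earlier strategies with this property come from Algoet [2] and Morvai, Yakowitz, and Györfi [19].

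Boundedness was relaxed to moment conditions by Nobel [20], Györfi and Ottucsák [12], and Biau et al. [5]. Morvai and Weiss [17] reached the condition $\mathbf EY_0^2<\infty$. Some averaging is necessary: the individual errors cannot be made to vanish almost surely (Bailey [4], Ryabko [23]; see also [11]). We study the whole range between equal weights and no averaging.

A *scheme* is a nonnegative matrix $A=(a_{n,t})_{n,t\ge1}$ such that each row has finite support and sum one, and $\lim_n a_{n,t}=0$ for each $t$. Put

$$L_n^A(f)=\sum_t a_{n,t}\big(f_t(Y_1^{t-1})-Y_t\big)^2,\qquad D_n^A(f)=\sum_t a_{n,t}\big(f_t(Y_1^{t-1})-m_t\big)^2 .$$

**Definition 1** *A strategy $f$ is* $A$-universal *for a class of processes if $D_n^A(f)\to0$ almost surely for every member of the class.*

A *moment function* is either a convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$, or the function $\Phi_\infty(u)$ that equals $u$ on $[0,1]$ and $\infty$ elsewhere. In both cases $\Phi(u)\ge u$ for $u\ge1$. Let $\mathcal C_\Phi$ be the class of stationary ergodic processes with $\mathbf E\Phi(Y_0^2)<\infty$. The choice $\Phi_p(u)=u^{p/2}$, $2\le p<\infty$, gives the class $\mathcal C_p$ defined by $\mathbf E|Y_0|^p<\infty$. The choice $\Phi_\infty$ gives the processes bounded by one.

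A *test function* is a finitely supported $\varphi:\mathbb Z\to\{0\}\cup[1,\infty)$. Its maximal function is

$$M\varphi(s)=\sup_n\sum_t a_{n,t}\varphi(s+t).$$

**Definition 2** *A level $\delta>0$ is* admissible *if there is a constant $0<C<\infty$ such that every test function satisfies*

$$\big|\{s\in\mathbb Z: M\varphi(s)>\delta\}\big|\le C\sum_{s}\Phi(\varphi(s)). \tag{1}$$

*The* index *$\delta_\Phi(A)\in[0,\infty]$ is the infimum of the admissible levels.*

For $\Phi_\infty$ the index is at most one, and it is a version of the sweeping-out constants of ergodic theory [22]. For $\Phi_p$ it is $0$ if $M$ is of weak type $(p/2,p/2)$, and $\infty$ otherwise. Indeed, the weak type inequality makes all levels admissible. Conversely, if some $\delta\ge1$ is admissible, then (1) applied to $\varphi=(2\delta/\lambda)\psi I_{\{\psi\ge\lambda/2\}}$ gives the weak type bound for $|\{M\psi>\lambda\}|$, for any finitely supported $\psi\ge0$.

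We construct one strategy $g$ such that, for all $A$ and $\Phi$,

$$\delta_\Phi(A)\ \le\ \inf_f V(f)\ \le\ V(g)\ \le\ 4\delta_\Phi(A),\qquad\text{where } V(f)=\sup_{\mathcal C_\Phi}\ \operatorname{ess\,sup}\ \limsup_{n\to\infty}D_n^A(f).$$

Thus $g$ is $A$-universal for $\mathcal C_\Phi$ whenever any strategy is. For equal weights, $\delta_{\Phi_2}(A)=0$ by the Hardy–Littlewood inequality, so the conclusion of [10, Theorem 1] and its finite variance form in [17] are a special case. To our knowledge, neither the characterization nor its consequences for sparse sets of times have appeared before.

The proofs draw on several earlier ideas. Turning an estimate of $m_0$ into a sequential predictor by shifting goes back to Bailey [4] and Ornstein [21]. Estimates of $m_0$ built from recurrences of a quantized string appear in [17, 18, 19], and [18] obtains convergence in mean with deterministic string lengths. We use Calderón's transference principle [8] and the random translations of Stein [25] and Sawyer [24]. The aim of finding one rule that succeeds whenever any rule does, and the use of random labels on fine cells to prove necessity, follow Hanneke [13], who studies equal weights and nonstationary inputs.

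Section 2 defines $g$ and proves the upper bound. Section 3 proves the lower bound and the optimality of the factor 4. Section 4 shows that convergence of $L_n^A$ to $L^*$ is equivalent to the pointwise ergodic theorem for $A$, and treats specific schemes.

## 2 Universal prediction by a single partitioning estimate

At each time our strategy uses one elementary predictor of the kind mixed in [10]. For $j\ge1$ define the quantizer

$$G_j(y)=\operatorname{sgn}(y)\min\{j,\,2^{-j}\lfloor2^j|y|\rfloor\},$$

and apply it to strings coordinatewise. It takes $j2^{j+1}+1$ values, $G_j(y)$ is a function of $G_{j+1}(y)$, and $|G_j(y)|\uparrow|y|$. Set

$$k_1=1,\qquad K_j=(j2^{j+1}+1)^{k_j},\qquad k_{j+1}=k_j+8^jK_j .$$

For $t\le k_2$ let $g_t=0$. For $k_{j+1}<t\le k_{j+2}$ let

$$J_t=\{i:\ k_j<i<t,\ G_j(y_{i-k_j}^{i-1})=G_j(y_{t-k_j}^{t-1})\},$$

and

$$g_t(y_1^{t-1})=\begin{cases}\dfrac1{|J_t|}\displaystyle\sum_{i\in J_t}G_j(y_i)&\text{if }|J_t|\ge4^j,\\[2mm] 0&\text{otherwise.}\end{cases}\tag{2}$$

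**Theorem 1** *Let $A$ be a scheme, $\Phi$ a moment function, and $B>0$. For every stationary process with $\mathbf E\Phi(Y_0^2/B^2)<\infty$, the strategy (2) satisfies*

$$\limsup_{n\to\infty}D_n^A(g)\le4B^2\delta_\Phi(A)\qquad\textit{almost surely.}$$

*The same holds with $m_t$ replaced by $\mathbf E\{Y_t|Y_1^{t-1}\}$ in the definition of $D_n^A$.*

We work on $\mathbb R^{\mathbb Z}$ with the left shift $T$, and $\|\cdot\|$ denotes the $L^2$ norm. Put $R_n=g_{n+1}(Y_{-n}^{-1})$, so that $g_t(Y_1^{t-1})=R_{t-1}\circ T^t$. Let $R_n(\psi)$ be defined in the same way, with the summands $G_j(y_i)$ in (2) replaced by $\psi(G_j(y_i))$.

The first lemma shows that $R_n$ converges without any averaging over $n$. The reason is that a persistent bias at resolution $j$ can be detected at resolution $j+2$, where it lowers the prediction error, and the total of these gains is finite.

**Lemma 1** *Suppose $\mathbf EY_0^2<\infty$. Let $\psi(y)$ be $y^+$, $y^-$, or $(|y|-\lambda)^+$ with $\lambda\ge0$, and put $\zeta=\psi(Y_0)$. Then*

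$$R_n(\psi)\to\mathbf E\{\zeta|Y_{-\infty}^{-1}\}\quad\textit{almost surely},\qquad\Big\|\sup_nR_n(\psi)\Big\|\le9\|\zeta\| .$$

**Proof.** The finite $\sigma$-fields $\mathcal F_j=\sigma(G_j(Y_{-k_j}^{-1}))$ increase to $\sigma(Y_{-\infty}^{-1})$. Define

$$\zeta_j=\psi(G_j(Y_0)),\qquad\mu_j=\mathbf E\{\zeta_j|\mathcal F_j\},\qquad\Delta_j=\|\mathbf E\{\zeta_j|\mathcal F_{j+2}\}-\mu_j\| .$$

Since $0\le\zeta_j\uparrow\zeta$, we have $\mathbf E\{\zeta_i|\mathcal F_j\}\le\mu_j\le\mathbf E\{\zeta|\mathcal F_j\}$ for $i\le j$. Martingale convergence, monotone convergence, and Doob's inequality give

$$\mu_j\to\mathbf E\{\zeta|Y_{-\infty}^{-1}\}\quad\text{almost surely},\qquad\Big\|\sup_j\mu_j\Big\|\le2\|\zeta\| .\tag{3}$$

Moreover, $0\le\mathbf E\{\zeta_j|\mathcal F_{j+2}\}\le\mu_{j+2}$, so orthogonality yields $\Delta_j^2\le\|\mu_{j+2}\|^2-\|\mu_j\|^2$. Hence

$$\sum_j\Delta_j^2\le2\|\zeta\|^2.\tag{4}$$

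Fix $j$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the positive integers $\tau$ for which $G_j(Y_{-\tau-k_j}^{-\tau-1})=G_j(Y_{-k_j}^{-1})$. By Poincaré recurrence there are almost surely infinitely many. On each atom of $\mathcal F_j$, the map $S=T^{-\tau_1}$ is the first return map of $T^{-1}$. Therefore $S$ preserves $\mathbf P$, and

$$\mu_j\circ S=\mu_j,\qquad S^i=T^{-\tau_i},\qquad\tau_{i+N}=\tau_i+\tau_N\circ S^i .$$

By Kac's lemma (see [14]), the integral of $\tau_1$ over each atom is at most one. Thus $\mathbf E\tau_N\le NK_j$, and

$$\mathbf P\{\tau_{4^j}>k_{j+1}-k_j\}\le2^{-j}.\tag{5}$$

Put $\eta=\zeta_j-\mu_j$, so that $\|\eta\|\le\|\zeta\|$. With $\ell=k_{j+2}-k_j$, define

$$U_N=\sum_{i=1}^N\eta\circ S^i=\sum_{i=1}^N\psi(G_j(Y_{-\tau_i}))-N\mu_j,\qquad W_N=U_NI_{\{\tau_N\le\ell\}} .$$

The variable $W_N$ is a function of $G_j(Y_{-k_{j+2}}^{-1})$, so it is $\mathcal F_{j+2}$-measurable. Consequently $\mathbf E\{\eta W_N\}\le\Delta_j\|W_N\|$. From $U_{N+1}=(\eta+U_N)\circ S$ and $\tau_{N+1}\ge\tau_N\circ S$ we get $W_{N+1}^2\le(\eta+W_N)^2\circ S$, and therefore

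$$\|W_{N+1}\|^2\le\|W_N\|^2+2\Delta_j\|W_N\|+\|\zeta\|^2\le(\|W_N\|+\Delta_j)^2+\|\zeta\|^2 .$$

Starting from $W_0=0$, induction gives

$$\|W_N\|\le N\Delta_j+\sqrt N\,\|\zeta\| .\tag{6}$$

Now let $k_{j+1}\le n<k_{j+2}$. The number of matches found by $R_n$ is $N=\max\{i:\tau_i\le n-k_j\}$, and so $\tau_N\le\ell$. Write $r=2^j$ and suppose that $N\ge r^2$. Then $R_n(\psi)-\mu_j=U_N/N$.

Cut the sum $U_N$ into $q=\lfloor N/r\rfloor\ge r$ blocks of length $r$ and a remainder. For $0\le b<q$ we have $\tau_r\circ S^{br}\le\tau_N\le\ell$, so block $b$ equals $W_r\circ S^{br}$. The remainder is at most $Q\circ S^{qr}$ in absolute value, where $Q=\sum_{i=1}^r|\eta|\circ S^i$. Thus

$$|R_n(\psi)-\mu_j|\le\epsilon_j\stackrel{\rm def}{=}\sup_{q\ge1}\frac1{qr}\sum_{b=0}^{q-1}|W_r|\circ S^{br}+\sup_{q\ge r}\frac{Q\circ S^{qr}}{qr}.\tag{7}$$

By the dominated ergodic theorem [14] applied to $S^r$, the first supremum has norm at most $2\|W_r\|/r$. Since $\|Q\|\le r\|\zeta\|$, the squared norm of the second is at most $\|\zeta\|^2\sum_{q\ge r}q^{-2}\le2\|\zeta\|^2/r$. By (6) and (4),

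$$\|\epsilon_j\|\le2\Delta_j+4\cdot2^{-j/2}\|\zeta\|,\qquad\sum_j\|\epsilon_j\|^2\le48\|\zeta\|^2 .$$

Hence $\epsilon_j\to0$ almost surely, and $\|\sup_j\epsilon_j\|\le7\|\zeta\|$.

By (5) and the Borel–Cantelli lemma, almost surely $N\ge4^j$ for all large $n$. The convergence now follows from (3) and (7). When $N<4^j$ we have $R_n(\psi)=0$, so $0\le R_n(\psi)\le\mu_j+\epsilon_j$ in all cases. This gives the norm bound. $\square$

Taking $\psi(y)=y^\pm$ shows that $R_n\to m_0$ almost surely. The remaining choices of $\psi$ control the envelope

$$Z=\sup_n\max\big\{|R_n|,\ |\mathbf E\{Y_0|Y_{-n}^{-1}\}|\big\}\ \ge\ |m_0| .$$

**Lemma 2** *If $\mathbf E\Phi(Y_0^2/B^2)<\infty$, then $\mathbf E\Phi\big(Z^2/(\kappa B)^2\big)<\infty$ for every $\kappa>1$.*

**Proof.** For $\Phi_\infty$ we have $Z\le B$, so assume that $\Phi$ is finite. With $\psi(y)=(|y|-\lambda)^+$ we have $|R_n|\le\lambda+R_n(\psi)$, and the analogous bound holds for the conditional expectations. Lemma 1 and Doob's inequality imply

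$$\|(Z-\lambda)^+\|^2\le85\,\|(|Y_0|-\lambda)^+\|^2 .$$

For $z\ge0$,

$$(\kappa-1)^2\,(z^2/\kappa^2-\lambda^2)^+\le\big((z-\lambda)^+\big)^2\le(z^2-\lambda^2)^+ ,$$

where the first inequality holds because $z>\kappa\lambda$ implies $z-\lambda\ge(\kappa-1)z/\kappa$. Hence, for all $u\ge0$,

$$\mathbf E(Z^2/\kappa^2-u)^+\le85(\kappa-1)^{-2}\,\mathbf E(Y_0^2-u)^+ .$$

By convexity, $\Phi(x/B^2)=\int(x-u)^+\rho(du)$ for some measure $\rho$ on $[0,\infty)$. Integrate the last inequality with respect to $\rho$. $\square$

The next lemma takes the place that Breiman's ergodic theorem has in [10]. For a measure preserving map $T$ of any probability space, write $A_nF=\sum_ta_{n,t}F\circ T^t$.

**Lemma 3** *If (1) holds, then every random variable $\xi$ with values in $\{0\}\cup[1,\infty)$ satisfies*

$$\mathbf P\Big\{\sup_nA_n\xi>\delta\Big\}\le C\,\mathbf E\Phi(\xi).\tag{8}$$

*Consequently, if $F\ge0$, $\mathbf E\Phi(F)<\infty$, and $E_k$ are decreasing events with $\mathbf P(E_k)\to0$, then*

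$$\lim_{k\to\infty}\sup_nA_n(FI_{E_k})\le\delta_\Phi(A)\qquad\textit{almost surely.}$$

**Proof.** The first part is Calderón's argument [8]. Fix $n_0$, and let the first $n_0$ rows of $A$ be supported in $[1,t_0]$. Apply (1) to $\varphi(s)=\xi(T^s\omega)I_{\{1\le s\le N+t_0\}}$, count only the points $1\le s\le N$, and take expectations. This gives

$$N\,\mathbf P\Big\{\max_{n\le n_0}A_n\xi>\delta\Big\}\le C(N+t_0)\,\mathbf E\Phi(\xi).$$

Let $N\to\infty$ and then $n_0\to\infty$.

For the second part, put $\xi_k=\max(F,1)I_{E_k}$. Dominated convergence gives $\mathbf E\Phi(\xi_k)\to0$. By (8), the decreasing limit in the statement exceeds a given admissible level with probability zero. $\square$

**Proof of Theorem 1.** Fix $\epsilon>0$ and $\kappa>1$, and set

$$F=Z^2/(\kappa B)^2,\qquad E_k=\Big\{\sup_{n\ge k}(R_n-m_0)^2>\epsilon\Big\}.$$

By Lemmas 1 and 2, these satisfy the hypotheses of Lemma 3. For $t>k$,

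$$\big(g_t(Y_1^{t-1})-m_t\big)^2=(R_{t-1}-m_0)^2\circ T^t\le\epsilon+4\kappa^2B^2(FI_{E_k})\circ T^t .$$

The weights of the first $k$ times tend to zero, so

$$\limsup_{n\to\infty}D_n^A(g)\le\epsilon+4\kappa^2B^2\sup_nA_n(FI_{E_k}).$$

Let $k\to\infty$, and then let $\epsilon\downarrow0$ and $\kappa\downarrow1$ along sequences. For the second assertion, replace $m_0$ by $\mathbf E\{Y_0|Y_{-n}^{-1}\}$ in the definition of $E_k$ and use martingale convergence. $\square$

When the index vanishes, $g$ also matches the actual weighted loss of the Bayes predictor, whether or not that loss converges.

**Corollary 1** *If $\delta_\Phi(A)=0$, then for every process in $\mathcal C_\Phi$,*

$$L_n^A(g)-\sum_ta_{n,t}(m_t-Y_t)^2\to0\qquad\textit{almost surely.}$$

**Proof.** Let $F=(m_0-Y_0)^2/4\le\max(m_0^2,Y_0^2)$. Jensen's inequality gives $\mathbf E\Phi(F)<\infty$. Lemma 3 with $E_k=\{F>k\}$ shows that $\sup_nA_nF<\infty$ almost surely. By the triangle inequality,

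$$\Big|\sqrt{L_n^A(g)}-\sqrt{4A_nF}\Big|\le\sqrt{D_n^A(g)}\to0 .$$

Both square roots stay bounded, so the difference of their squares tends to zero. $\square$

**Remark.** OTHER ESTIMATES. For the classes $\mathcal C_p$, the recurrence estimate of Morvai and Weiss could replace $R_n$, since the proof of [17, Theorem 1] shows that it converges and has an envelope in $L^p$. Lemmas 1 and 2 cover all moment functions, and they show that a partitioning estimate with a deterministic schedule is enough.

**Remark.** RATES. The results are asymptotic. The resolution in (2) increases very slowly, and we do not claim for $g$ the finite-sample inequalities that [10] proves for its mixtures.

## 3 Lower bounds for arbitrary strategies

In the next theorem the strategy may be designed for the given $A$ and $\Phi$. It may also use a random variable $U$ independent of the process. The counterexamples are perfectly predictable, so for them $L_n^A=D_n^A$.

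**Theorem 2** *Let $\delta_\Phi(A)>0$ and $0<\beta<1$. For every strategy $f$ there is a process in $\mathcal C_\Phi$, in which $Y_{t+1}$ is a function of $Y_t$, such that*

$$\limsup_{n\to\infty}L_n^A(f)\ge\beta\,\delta_\Phi(A)\qquad\textit{almost surely.}$$

*For $\Phi=\Phi_\infty$, the same inequality also holds for some $\{-1,1\}$-valued stationary ergodic process with $L^*=0$.*

Let $\mathbb Z_2$ be the group of dyadic integers, and let $X$ have its Haar distribution. The odometer $x\mapsto x+1$ is ergodic, and $X$ modulo any power of two is uniform. Every square integrable process of the form $Y_t=F(X+t)$ has $L^*=0$. Indeed, functions of $x$ modulo powers of two are dense in $L^2$, so $\|Y_0-Y_{-2^d}\|\to0$ as $d\to\infty$.

**Lemma 4** *Let $0<\delta_k<\delta_\Phi(A)$ for $k\ge1$. There are measurable functions $h_k:\mathbb Z_2\to\{0\}\cup[1,\infty)$, sets $\Gamma_k\subset\mathbb Z_2$, row indices $n_k(x)$, integers $t_k$, and powers of two $N_k\ge t_k$ with the following properties.*

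*(a) The sets $\{h_k>0\}$ are disjoint, and $\mathbf E\Phi(h_k(X))\le2^{-k}$.*

*(b) For $x\in\Gamma_k$, row $n_k(x)$ is supported in $[1,t_k]$, and $\sum_ta_{n_k(x),t}\,h_k(x+t)>\delta_k$.*

*(c) For $x\in\Gamma_k$, $l>k$, and $1\le t\le t_k$, we have $h_l(x+t)=0$.*

*(d) Almost surely, $X\in\Gamma_k$ for all large $k$, and $n_k(X)\to\infty$.*

**Proof.** Set $t_0=1$ and suppose that $t_{k-1}$ has been chosen. Since $\delta_k$ is not admissible, there are a test function $\varphi$ and a finite set $H\subset\{M\varphi>\delta_k\}$ with

$$|H|>(k+1)2^kt_{k-1}\sum_s\Phi(\varphi(s)).$$

For each $s\in H$ choose a row $n(s)$ with $\sum_ta_{n(s),t}\varphi(s+t)>\delta_k$. Choose $t_k\ge t_{k-1}$ so that these rows are supported in $[1,t_k]$. Take a power of two $N_k\ge t_k$ such that reduction modulo $N_k$ is injective on $H$ and on the support of $\varphi$. Let $\tilde\varphi(s)=\sum_{i\in\mathbb Z}\varphi(s+iN_k)$, viewed also as a function on $\mathbb Z_2$.

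Put $q=\lceil kN_k/|H|\rceil\le(k+1)N_k/|H|$. If $z_1,\dots,z_q$ are independent uniform residues modulo $N_k$, the expected fraction of residues outside $\bigcup_i(H+z_i)$ is $(1-|H|/N_k)^q\le e^{-k}$. Fix residues for which this fraction is at most $e^{-k}$, and let $v_k(x)=\max_i\tilde\varphi(x-z_i)$. Then

$$\mathbf P\{v_k(X)>0\}\le\mathbf E\Phi(v_k(X))\le\frac q{N_k}\sum_s\Phi(\varphi(s))\le\frac{2^{-k}}{t_{k-1}} .$$

Call $x$ *covered* if $x\equiv s+z_i\pmod{N_k}$ for some $s\in H$ and some $i$. In that case let $n_k(x)=n(s)$ for the least such $s$, so that $\sum_ta_{n_k(x),t}v_k(x+t)>\delta_k$. Otherwise let $n_k(x)=1$.

Define $h_k=v_kI_{\{v_l=0\text{ for all }l>k\}}$. Let $\Gamma_k$ consist of the covered $x$ such that $v_l(x+t)=0$ for all $l>k$ and $1\le t\le t_k$. Then (a), (b), and (c) hold. Also,

$$\mathbf P\{X\notin\Gamma_k\}\le e^{-k}+\sum_{l>k}t_k\frac{2^{-l}}{t_{l-1}}\le e^{-k}+2^{-k},$$

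which gives the first part of (d). For fixed $n$ and $x$, disjointness and the finite support of row $n$ show that $\sum_ta_{n,t}h_k(x+t)$ is positive for only finitely many $k$. Together with (b), this gives the second part. $\square$

**Proof of Theorem 2.** Apply Lemma 4 with $\delta_k\uparrow\delta_\Phi(A)$, and put $h=\sum_kh_k$. Let $\sigma_{k,i}$, for $k\ge1$ and $i$ a residue modulo $N_k$, be independent uniform signs, independent of $(X,U)$. Choose $0<\theta<1/2$ with $(1-\theta)(1-2\theta)^2\ge\beta$.

Where $h(x)=0$ put $\sigma(x)=1$ and $u(x)=0$. Where $h_k(x)>0$ put

$$\sigma(x)=\sigma_{k,\,x\bmod N_k},\qquad u(x)=\theta\big(\lfloor\sqrt{h(x)}/\theta\rfloor-1\big),$$

so that $(1-2\theta)\sqrt{h(x)}\le u(x)\le\sqrt{h(x)}-\theta$. For $x$ with binary digits $x_0,x_1,\dots$, let $c(x)=\theta\sum_ix_i3^{-i-1}$. This is an injective map into $[0,\theta)$. Define

$$Y_t=c(X+t)+\sigma(X+t)\,u(X+t).\tag{9}$$

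For each fixed choice of the signs this process is stationary and ergodic. It belongs to $\mathcal C_\Phi$ because $Y_0^2\le\max(h(X),1)$. The fractional part of $Y_t/\theta$ determines $X+t$, and hence $Y_{t+1}$.

Now regard the signs as random. Let $\mathcal G_k$ be generated by $X$, $U$, and the signs $\sigma_{l,i}$ with $l\le k$. Condition on $\mathcal G_{k-1}$ and suppose that $X\in\Gamma_k$. Write

$$n=n_k(X),\qquad u_t=u(X+t),\qquad\mathcal T=\{1\le t\le t_k:h_k(X+t)>0\},\qquad w=\sum_{t\in\mathcal T}a_{n,t}u_t^2 .$$

By (b), $w\ge(1-2\theta)^2\delta_k>0$.

For $t\in\mathcal T$, let $d_t$ be the point of $[-u_t,u_t]$ nearest to $f_t(Y_1^{t-1})-c(X+t)$. Then

$$L_n^A(f)\ge\Lambda\stackrel{\rm def}{=}\sum_{t\in\mathcal T}a_{n,t}\big(d_t-\sigma(X+t)u_t\big)^2,\qquad0\le\Lambda\le4w .$$

The residues of $X+1,\dots,X+t_k$ modulo $N_k$ are distinct. Hence, for $t\in\mathcal T$, the sign $\sigma(X+t)$ is conditionally uniform and independent of $d_t$. It follows that $\mathbf E\{\Lambda|\mathcal G_{k-1}\}\ge w$, and so

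$$\mathbf P\{\Lambda\ge(1-\theta)w\,|\,\mathcal G_{k-1}\}\ge\theta/4 .$$

Consider the events $E_k=\{X\in\Gamma_k,\ L_{n_k(X)}^A(f)\ge\beta\delta_k\}$. By (b) and (c), $E_k\in\mathcal G_k$. By (d) and the last display, $\sum_k\mathbf P\{E_k|\mathcal G_{k-1}\}=\infty$ almost surely. Under these two conditions, Lévy's conditional Borel–Cantelli lemma says that almost surely infinitely many $E_k$ occur. Since $n_k(X)\to\infty$, the asserted inequality holds almost surely. By Fubini's theorem it does so for some fixed choice of the signs.

For $\Phi_\infty$ the function $h$ takes only the values $0$ and $1$. Repeating the argument with $u=h$ and $c=1-h$ in (9) gives the $\{-1,1\}$-valued process. $\square$

Theorems 1 and 2 together give the characterization.

**Corollary 2** *An $A$-universal strategy for $\mathcal C_\Phi$ exists if and only if $\delta_\Phi(A)=0$, and in that case (2) is one.*

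We turn to the constants. For the identity matrix $A$ and $\Phi=\Phi_\infty$ the index is one, as the test function $I_{\{0\}}$ shows. The zero strategy has $V=1$, so the constant in the lower bound is exact. The next theorem, proved by a diagonal construction in the tradition of [4, 23], deals with the upper bound.

**Theorem 3** *No strategy satisfies Theorem 1 with a constant smaller than 4.*

**Proof.** Suppose that $f$ satisfies Theorem 1 with some constant. Equal weights have index zero, so the ordinary average squared error of $f$ tends to zero on every periodic sequence of signs. We construct a $\{-1,1\}$-valued process $Y_t=F(X+t)$ with $\limsup_t(f_t(Y_1^{t-1})-Y_t)^2\ge4$ almost surely. Taking the identity matrix for $A$ then proves the claim.

Let $F_0=1$ and $N_0=1$. Suppose that $F_{k-1}$ is a $\{-1,1\}$-valued function of $x$ modulo $N_{k-1}$. Let $e_{k,t}$ be the squared error of $f$ at time $t$ on the process $F_{k-1}(X+t)$. This process has finitely many sample paths, all periodic. We may therefore choose a power of two $N_k\ge2^kN_{k-1}$ with

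$$\frac1{N_k}\sum_{t=1}^{N_k}\mathbf Ee_{k,t}\le2^{-k}.$$

For a residue $z$ modulo $N_k$, let $\tau(z)\in[1,N_k]$ solve $X+\tau(z)\equiv z$. The left-hand side above is the average of $\mathbf Ee_{k,\tau(z)}$ over $z$. Fix $z_k$ such that $\tau_k=\tau(z_k)$ satisfies $\mathbf Ee_{k,\tau_k}\le2^{-k}$. Obtain $F_k$ from $F_{k-1}$ by reversing the sign on the class $z_k$ modulo $N_k$. Since $\sum_k1/N_k<\infty$, the limit $F=\lim_kF_k$ exists almost everywhere.

The probability that a stage later than $k$ alters one of the points $X+1,\dots,X+N_k$ is at most $\sum_{l>k}N_k/N_l\le2^{-k}$. So almost surely, for all large $k$, the sequence $Y_t$ agrees with $F_{k-1}(X+t)$ for $1\le t<\tau_k$ and has the opposite sign at $\tau_k$. Also $e_{k,\tau_k}\to0$ almost surely, and $\tau_k\to\infty$ almost surely because $\mathbf P\{\tau_k\le k\}\le k2^{-k}$. Thus the absolute error of $f$ at time $\tau_k$ tends to 2. $\square$

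## 4 Prediction and the pointwise ergodic theorem

We now find the schemes for which the conclusion of [10, Theorem 1] holds in its original form, with the limit $L^*$.

**Theorem 4** *For a scheme $A$ and a moment function $\Phi$, the following are equivalent.*

*(i) Some strategy $f$ satisfies $L_n^A(f)\to L^*$ almost surely for every process in $\mathcal C_\Phi$.*

*(ii) The strategy (2) has this property.*

*(iii) In every invertible ergodic probability preserving system, $A_nF\to\mathbf EF$ almost surely for all $F\ge0$ with $\mathbf E\Phi(F)<\infty$.*

The following lemma is used in the proof, and it also lets us apply known ergodic theorems whose limit need not be $\mathbf EF$.

**Lemma 5** *Suppose that on the odometer $A_nF$ converges almost surely for every $F\ge0$ with $\mathbf E\Phi(F)<\infty$. Then $\delta_\Phi(A)=0$.*

**Proof.** Otherwise apply Lemma 4 with a constant level $\delta_k=\delta>0$, and let $F=\sum_{k>K}h_k$. By (a), $\mathbf EF\le\mathbf E\Phi(F)\le2^{-K}$. By (b) and (d), $\lim_nA_nF\ge\delta$ almost surely. Fatou's lemma gives $\delta\le2^{-K}$, which is false for large $K$. $\square$

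**Proof of Theorem 4.** Assume (iii). By Lemma 5 the index is zero. Then (ii) follows from Corollary 1 and from (iii) applied to $(m_0-Y_0)^2/4$. Clearly (ii) implies (i).

Assume (i). By Theorem 2, $\delta_\Phi(A)=0$. First let $0\le F\le1$, and put

$$Y_t=\sigma_t\sqrt{F(T^t\omega)},$$

where the $\sigma_t$ are independent uniform signs, independent of $\omega$. The product of an ergodic system and a Bernoulli shift is ergodic, so this process belongs to $\mathcal C_\Phi$. It has $m_t=0$ and $L^*=\mathbf EF$.

Let $\bar f$ be $f$ truncated to $[-1,1]$. Then $L_n^A(\bar f)\le\min\{4,L_n^A(f)\}$. Since $\sigma_t$ is independent of $\omega$ and the earlier signs, $\mathbf E\{L_n^A(\bar f)|\omega\}\ge A_nF(\omega)$. The reverse Fatou lemma gives

$$\limsup_{n\to\infty}A_nF\le\mathbf E\Big\{\limsup_{n\to\infty}L_n^A(\bar f)\,\Big|\,\omega\Big\}\le\mathbf EF\qquad\text{almost surely.}$$

The same bound for $1-F$ shows that $A_nF\to\mathbf EF$. By scaling, this holds for all bounded $F\ge0$. For general $F$, apply the bounded case to $FI_{\{F\le k\}}$ and Lemma 3 to $FI_{\{F>k\}}$, and let $k\to\infty$. $\square$

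For an increasing sequence of times $s_1,s_2,\dots$, the *scheme along* $\{s_i\}$ gives weight $1/n$ to each of $s_1,\dots,s_n$. The predictor still observes the whole past, but only its errors at these times are counted.

**Corollary 3** *The following statements hold for the strategy $g$ of (2).*

*(a) Along the primes, and along the $d$-th powers for any integer $d\ge2$, $g$ is $A$-universal for $\mathcal C_p$ whenever $p>2$. On the other hand, for each of these schemes and each strategy $f$, some process in $\mathcal C_2$ has $L^*=0$ and $\limsup_nL_n^A(f)=\infty$ almost surely.*

*(b) Along the primes, $g$ is $A$-universal for the ergodic processes with $\mathbf E\{Y_0^2\ln^b(e+Y_0^2)\}<\infty$ for some $b>2$.*

*(c) Along $\lfloor i^c\rfloor$ with $1<c<30/29$, $g$ is $A$-universal for $\mathcal C_2$.*

*(d) Along $2^i$ we have $\delta_{\Phi_\infty}(A)=1$. Thus, for processes bounded by one, no strategy has a smaller worst-case error $V$ than the zero strategy.*

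*(e) Let $0<\alpha<1$, and let $a_{n,t}$ be proportional to $(n-t+1)^{\alpha-1}$ for $t\le n$ and zero for $t>n$. Then $g$ is $A$-universal for $\mathcal C_p$ if $p>2/\alpha$, and no strategy is if $2\le p\le2/\alpha$.*

**Proof.** Almost sure convergence of $A_nF$ in ergodic systems is known in the following cases:

- along powers and primes, for $F\in L^q$ with $q>1$ (Bourgain [6], Wierdl [27]);
- along primes, for $F\in L(\log L)^2\log\log L$ (Trojan [26, Theorem A]);
- along $\lfloor i^c\rfloor$ with $1<c<30/29$, for $F\in L^1$ (Mirek [16, Theorem 1.14]).

Lemma 5 and Theorem 1 now give the positive statements in (a), (b), and (c). In (b) we take $\Phi(u)$ proportional to $u\ln^b(e+u)$.

Along powers and primes there is no constant $C$ such that $\mathbf P\{\sup_nA_nF>\lambda\}\le C\,\mathbf EF/\lambda$ for all systems, all $F\ge0$, and all $\lambda>0$. This is due to Buczolich and Mauldin [7] for the squares and to LaVictoire [15, Theorem 1.1] in general. If $\delta_{\Phi_2}(A)$ were zero, (8) with $\delta=1$ and $\xi=(2F/\lambda)I_{\{F\ge\lambda/2\}}$ would supply such a constant. So the index is infinite, and Theorem 2 completes (a).

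Lacunary sequences have the strong sweeping-out property [1]: in a nonatomic ergodic system there are sets $E$ of arbitrarily small probability with $\limsup_nA_nI_E=1$ almost surely. By (8), no level below one is admissible for $\Phi_\infty$. This and Theorem 2 prove (d).

The threshold in (e) is the one known for fractional ergodic averages (see [9]), and we check it directly. The normalizing sum $\sum_{i\le n}i^{\alpha-1}$ lies between $n^\alpha$ and $n^\alpha/\alpha$. If $q=p/2>1/\alpha$, Hölder's inequality gives

$$\sum_ta_{n,t}\varphi(s+t)\le C_{\alpha,q}\Big(\frac1n\sum_{t=1}^n\varphi(s+t)^q\Big)^{1/q}.$$

The Hardy–Littlewood inequality then shows that $M$ is of weak type $(q,q)$.

If $q=1/\alpha$, let $\varphi(-i)=(J/i)^\alpha$ for $1\le i\le J$, and let $\varphi=0$ elsewhere. With $H_J=\sum_{i\le J}1/i$ we have $\sum_s\varphi(s)^q=JH_J$. For $J\le n<2J$, row $n$ shows that $M\varphi(-n-1)>\alpha H_J/2$. A weak type $(q,q)$ inequality would give $J\le C'JH_J^{1-q}$, which is false for large $J$. By Corollary 2, no strategy is $A$-universal for $\mathcal C_{2/\alpha}$, and hence none is for the larger classes $\mathcal C_p$ with $p<2/\alpha$. $\square$
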